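# Categorial Dependency Languages Are Not Closed under Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the languages of Categorial Dependency Grammars (CDG) are not closed under Kleene iteration, so they do not form an abstract family of languages (AFL). This was the one AFL closure property left open for CDG. The result follows from a general theorem: when a construction with two centre-embedded parts is iterated, a CDG can pass only a bounded amount of information from one part to the other, however many valencies it uses. We deduce that CDG with barriers are strictly more expressive than CDG, and that it is undecidable whether the iteration of a given CDG language is a CDG language. In contrast, iteration is always possible if linearly many silent words are allowed.

**Keywords:** Categorial dependency grammar, Iterated dependencies, Non-projective dependencies, Kleene iteration, Pushdown vector addition systems, Well-quasi-orders.

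## 1. Introduction

This paper is about the interaction of the two characteristic devices of Categorial Dependency Grammars (*CDG*, Dekhtyar et al., 2015). *Iterated types* $d^*$ let a word govern any number of subordinates through the dependency $d$. *Potentials* define non-projective dependencies and take CDG beyond context-freeness.

The inference algorithms of Béchet et al. (2010) and Béchet and Foret (2016) rest on the principle that a dependency repeated $K$ times can be repeated at will. In the projective setting of the latter paper, the repeated constituents are independent, so $d^*$ expresses their Kleene iteration. With potentials this fails, because a dependency opened in one repetition may be closed in another. The question is whether some other CDG can always keep the repetitions apart: *if $L$ is a CDG language, is $L^+$ one too?*

CDG languages are closed under all the other operations that define an AFL (Dekhtyar et al., 2010, 2015). Two extensions of the calculus are known to supply the missing operation: the multimodal CDG of Dekhtyar et al. (2010) and the CDG with barriers of Béchet and Foret (2023). The latter paper records the question for the original CDG as open.

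We show that the answer is negative. The counterexample has a single valency, and its iteration is not generated with any number of valencies. More generally, suppose that a construction consists of two centre-embedded parts whose contents must stand in a relation $R$. We prove that a CDG can iterate this construction only if $R$ is a finite union of Cartesian products (Theorem 8). No assumption is made on $R$.

The closest earlier negative result is that Petri net languages are not closed under iteration (see Peterson, 1981). CDG correspond to real-time automata that have Petri net counters *and* a stack (Karlov, 2012), and the stack changes the problem. If silent moves are allowed, the stack can check that the counters are empty (Leroux et al., 2019, Lemma 4.6), and closure under iteration holds. Hence no property preserved by erasing can show that $L^+$ is not a CDG language. Our proof first uses a counting argument, sensitive to erasing, to show that the stack is of almost no use between two centre-embedded parts. It then combines the amalgamation theorem of Leroux et al. (2019) with a rank argument to splice two derivations at that point.

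Section 2 recalls CDG and the results we need on counters. Section 3 states the main theorem and derives the counterexample. Sections 4 and 5 contain the two halves of the proof. Section 6 gives consequences and treats silent words. Three auxiliary lemmas are proved in Appendix A.

## 2. Background

### 2.1. Categorial Dependency Grammars

**Definition 1 (CDG types)** *Let $\mathbf C$ be a finite set of dependency names and $\mathbf V$ a finite set of valency names. A* basic type *has the form $[l_m\backslash\cdots\backslash l_1\backslash h/r_1/\cdots/r_n]$, where $h\in\mathbf C$ and each argument is $C$ or $C^*$ for some $C\in\mathbf C$. Each $v\in\mathbf V$ gives two* dual pairs *of polarized valencies, $(\swarrow v,\nwarrow v)$ and $(\nearrow v,\searrow v)$. A* potential *is a string of polarized valencies. A* type *$B^P$ consists of a basic type $B$ and a potential $P$.*

We identify $[C]$ with $C$. The calculus has the rules below, together with the right-hand versions of the first three.

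- **L.** $C^{P}\,[C\backslash\beta]^{Q}\vdash[\beta]^{PQ}$
- **I.** $C^{P}\,[C^*\backslash\beta]^{Q}\vdash[C^*\backslash\beta]^{PQ}$
- **Ω.** $[C^*\backslash\beta]^{P}\vdash[\beta]^{P}$
- **D.** $B^{P\,o\,Q\,c\,P'}\vdash B^{PQP'}$, if $(o,c)$ is a dual pair and neither $o$ nor $c$ occurs in $Q$.

**Definition 2 (CDG)** *A CDG $G$ over a finite vocabulary $W$ has an axiom $S\in\mathbf C$ and assigns a finite set of types to each word of $W$. Its language $L(G)\subseteq W^+$ consists of the strings $a_1\cdots a_n$ for which some sequence $t_1\cdots t_n$, with $t_i$ assigned to $a_i$, reduces to $S$ with empty potential. The family of these languages is $\mathcal L(CDG)$.*

Some presentations add anchor types or an empty head type. These affect only the context-free part of the calculus, so Lemma 4 below, and hence our results, apply to them too. Since CDG languages exclude the empty string, iteration means $L\mapsto L^+$.

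### 2.2. Potentials as Counters

**Definition 3 (Counter grammar)** *An* item *of dimension $d$ is a symbol $a[\mathbf p,\mathbf q]$ with $a\in W$ and $\mathbf p,\mathbf q\in\mathbb N^d$. It* spells *$a$, and it* leads *from any vector $\mathbf c\ge\mathbf p$ to $\mathbf c-\mathbf p+\mathbf q$. A string of items is* balanced *if, read from left to right, it leads from $\mathbf 0$ to $\mathbf 0$.*

*A* counter grammar *$H$ is a context-free grammar without empty rules whose terminals are items. Its language $L(H)$ is the set of strings spelled by the balanced item strings that it generates.*

Applying $(\mathbf p,\mathbf q)$ and then $(\mathbf p',\mathbf q')$ defines the same partial map on $\mathbb N^d$ as the single pair
$$\big(\mathbf p+\max(\mathbf p'-\mathbf q,\mathbf 0),\ \ \mathbf q'+\max(\mathbf q-\mathbf p',\mathbf 0)\big).$$
So every item string behaves like one pair, called its *action*. If the entries of the items are at most $\kappa$, the action of a string of $\ell$ items has entries at most $\kappa\ell$.

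The next lemma is a form of the known automaton characterization of CDG (Karlov, 2012; Dekhtyar et al., 2015). Appendix A gives a proof.

**Lemma 4** *CDG and counter grammars generate the same languages, and both translations are effective.*

In particular, every context-free subset of $W^+$ is a CDG language.

### 2.3. Flow Trees and Amalgamation

A quasi-order is a *well-quasi-order* (wqo) if every subset $Y$ has a finite *basis*, that is, a finite $Y_0\subseteq Y$ such that each element of $Y$ lies above an element of $Y_0$. Finite products and finite disjoint unions of wqos are wqos.

A sequence $\xi_1\cdots\xi_k$ *embeds* in $\eta_1\cdots\eta_m$ if there is a strictly increasing $f$ with $\xi_i\le\eta_{f(i)}$ for all $i$. Finite sequences over a wqo form a wqo under embedding (Higman, 1952).

**Definition 5 (Flow tree)** *A* flow tree *$T$ of a counter grammar is a derivation tree, with any nonterminal at its root and items $\tau_1,\dots,\tau_n$ at its leaves, together with vectors $\mathbf c_0,\dots,\mathbf c_n\in\mathbb N^d$ such that $\tau_i$ leads from $\mathbf c_{i-1}$ to $\mathbf c_i$. We put $\mathrm{in}(T)=\mathbf c_0$ and $\mathrm{out}(T)=\mathbf c_n$. The* yield *of $T$ is the string spelled by its leaves. $T$ is* accepting *if its root is the start symbol and $\mathrm{in}(T)=\mathrm{out}(T)=\mathbf 0$.*

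A subtree rooted at a nonterminal is again a flow tree. For $\mathbf v\in\mathbb N^d$, adding $\mathbf v$ to all the $\mathbf c_i$ gives a flow tree $T+\mathbf v$ with the same yield.

**Theorem 6 (Leroux et al., 2019)** *The flow trees of a counter grammar carry a wqo $\preceq$ with the following properties.*

1. *If $T\preceq T'$, then $T$ and $T'$ have the same root symbol, $\mathrm{in}(T)\le\mathrm{in}(T')$ and $\mathrm{out}(T)\le\mathrm{out}(T')$.*
2. *$T\preceq T+\mathbf v$ for all $\mathbf v\in\mathbb N^d$.*
3. *(Amalgamation.) If $T\preceq T'$ and $T\preceq U$, there is a flow tree $U'\succeq U$ with*
$$\mathrm{in}(U')-\mathrm{in}(U)=\mathrm{in}(T')-\mathrm{in}(T),\qquad \mathrm{out}(U')-\mathrm{out}(U)=\mathrm{out}(T')-\mathrm{out}(T).$$

These statements are Definition 3.2, Lemma 3.3, the observation before Claim 3.5, and Theorem 3.7 of that paper. Its grammars have integer vectors as terminals. To apply it, regard each item $a[\mathbf p,\mathbf q]$ as a nonterminal whose only rule produces $-\mathbf p$ followed by $\mathbf q$.

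## 3. Mirror Languages

Let $\Sigma$ be a finite alphabet and let $\Gamma=\Sigma\times\{0,1\}$. A string $z\in\Gamma^*$ has a *content* $\pi(z)\in\Sigma^*$ and a *bit string*, given by its two projections. Its reversal is written $\tilde z$. We use the vocabulary $W=\Gamma\cup\{\#,\diamond\}$.

**Definition 7 (Mirror language)** *For $z\in\Gamma^*$, the* block *$\langle z\rangle$ is the string $z\,\#\,\tilde z\,\diamond$. The set of all blocks is $\mathit{Mir}$. The* mirror language *of a relation $R\subseteq\Sigma^*\times\Sigma^*$ is*
$$L_R=\{\langle z\rangle\langle z'\rangle\mid(\pi(z),\pi(z'))\in R\}.$$

A string of $\mathit{Mir}^+$ has a unique factorization into blocks.

**Example 1** Let $\Sigma$ have one letter, identify $\Gamma$ with $\{0,1\}$, and take equality for $R$. The mirror language is
$$L_{=}=\{\langle u\rangle\langle u'\rangle\mid u,u'\in\{0,1\}^*,\ |u|=|u'|\}.$$
It is generated by the following CDG, where $b\in\{0,1\}$:
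$$b\mapsto[A/X_b/A]^{\nearrow v},\ [B/X_b/B]^{\searrow v},\ [X_b]\qquad\quad \#\mapsto[A],\ [B]\qquad\quad \diamond\mapsto[A\backslash S/E],\ [B\backslash E].$$
Indeed, the strings of type $A$ are the $u\#\tilde u$, with potential $(\nearrow v)^{|u|}$. Those of type $B$ are the same strings, with potential $(\searrow v)^{|u|}$.

**Example 2** One might try to generate $L_=^+$ with an iterated type, by adding $\diamond\mapsto[A\backslash S/C^*/E],\ [A\backslash C/E]$. The new grammar covers $L_=^+$. It also accepts $\langle0\rangle\langle\varepsilon\rangle\langle\varepsilon\rangle\langle0\rangle$, by pairing a valency of the first repetition with a valency of the second.

Our main theorem shows that no grammar avoids this kind of error. A *rectangle* is a set $X\times Y$ with $X,Y\subseteq\Sigma^*$.

**Theorem 8** *Let $R\subseteq R'\subseteq\Sigma^*\times\Sigma^*$. If some CDG $G$ satisfies*
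$$L_R^+\subseteq L(G)\subseteq L_{R'}^+,$$
*then there is a finite union of rectangles $Q$ with $R\subseteq Q\subseteq R'$. In particular, if $L_R^+$ is a CDG language, then $R$ is a finite union of rectangles.*

**Corollary 9** *$L_=$ is a CDG language and $L_=^+$ is not. Hence $\mathcal L(CDG)$ is not closed under iteration and is not an AFL.*

**Proof** The equality relation is infinite, and a rectangle contained in it has at most one element. ■

## 4. Frames of Derivations

Throughout Sections 4 and 5 we fix, by Lemma 4, a counter grammar $H$ of dimension $d$ with
$$L_R^+\subseteq L(H)\subseteq L_{R'}^+\subseteq\mathit{Mir}^+.$$
We take $H$ in Chomsky normal form. By the usual product construction, we also assume that each nonterminal records whether the strings it derives contain no $\#$, exactly one, or at least two. The start symbol is of the last kind, since every string of $L(H)$ contains at least two.

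The aim of this section is to find strings whose derivations can do only a bounded amount of work between blocks.

**Definition 10 (Link)** *A* link *in an accepting flow tree is a pair of nodes $(\nu,\nu')$, with $\nu'$ below or equal to $\nu$, such that the yield $t$ of $\nu'$ contains at least two $\#$ and the yield of $\nu$ is $\alpha t\beta$, where $\alpha$ and $\beta$ contain no $\#$. The pair $(\alpha,\beta)$ is the* text *of the link, and $|\alpha\beta|$ is its* length.

The next lemma is an interchange argument in the spirit of Ogden et al. (1985).

**Lemma 11** *There is a polynomial $g$ such that the links of length at most $\ell$, in all accepting flow trees together, have at most $g(\ell)$ different texts.*

**Proof** The *profile* of a link consists of the nonterminals at $\nu$ and $\nu'$, the lengths $|\alpha|$ and $|\beta|$, and the actions of the two item strings that spell $\alpha$ and $\beta$. Suppose that $H$ has $s$ nonterminals and that its items have entries at most $\kappa$. Links of length at most $\ell$ then have at most
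$$g(\ell)=s^2(\ell+1)^2(\kappa\ell+1)^{4d}$$
profiles. We show that the profile determines the text.

Take two links with the same profile and with texts $(\alpha,\beta)$ and $(\alpha',\beta')$. In the tree of the first link, replace the part between $\nu$ and $\nu'$ by the corresponding part of the second. The nonterminals agree, so the result is a derivation tree. The actions agree, so its item string is balanced. Thus $L(H)$ contains two strings
$$w=w_1\,\alpha\,t\,\beta\,w_2\qquad\text{and}\qquad w'=w_1\,\alpha'\,t\,\beta'\,w_2 .$$

Both are products of the same number $k$ of blocks. The occurrences of $\#$ cut such a product $\langle z_1\rangle\cdots\langle z_k\rangle$ into the $k+1$ segments
$$z_1,\quad \tilde z_1\diamond z_2,\quad\dots,\quad\tilde z_{k-1}\diamond z_k,\quad\tilde z_k\diamond .$$
Each $z_i$ can be read from either of two adjacent segments. The strings $w$ and $w'$ can differ only in the segment containing $\alpha$ and the segment containing $\beta$. These two are not adjacent, because $t$ contains at least two $\#$. Hence each $z_i$ is the same in $w$ and $w'$, and $w=w'$. The lengths agree, so $\alpha=\alpha'$ and $\beta=\beta'$. ■

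There are exponentially many bit strings but only polynomially many texts. We can therefore choose the bits so that no long link occurs.

**Lemma 12** *There are a constant $\ell_0$ and, for each $x\in\Sigma^*$, a string $\hat x\in\Gamma^*$ of content $x$, with the following property. In any accepting flow tree whose yield has the form $\langle\hat x_1\rangle\cdots\langle\hat x_k\rangle$, every link has length at most $\ell_0$.*

**Proof** For each text $(\alpha,\beta)$ of a link, choose a longest string of $\Gamma^*$ that is a factor of $\alpha$ or of $\beta$, and call it the *core* of the text. Since $\alpha$ and $\beta$ contain no $\#$, each contains at most one $\diamond$. So if the core has length $n$, then $|\alpha\beta|\le4n+2$.

Let $F$ consist of the bit strings of all cores, and their reversals. By Lemma 11, $F$ has at most $2g(4n+2)$ members of length $n$. By Lemma 23 (Appendix A), there is an $n_0$ such that, in every length, some bit string has no factor in $F$ of length at least $n_0$. Define $\hat x$ by pairing $x$ with such a bit string of length $|x|$.

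In a tree as in the statement, the core of any link is a factor of some $\hat x_i$ or of its reversal. As $F$ is closed under reversal, this core has length less than $n_0$. So $\ell_0=4n_0+2$ suffices. ■

**Definition 13 (Split derivation and frame)** *A* split derivation *$\rho$ is an accepting flow tree with a choice of pairwise disjoint subtrees $T_1,\dots,T_k$, rooted at nonterminals and listed from left to right. These are its* pieces. *Each piece must contain exactly one $\#$, and no $\#$ may lie outside the pieces. The* frame *of $\rho$ is the tree obtained by pruning each piece to its root and forgetting the counter vectors $\mathbf c_i$. We put $\mathrm{out}_i(\rho)=\mathrm{out}(T_i)$.*

Note that the frame retains the items outside the pieces, and hence their actions.

**Lemma 14** *For each $k\ge2$ there is a finite set $\mathcal F_k$ of frames such that every string $\langle\hat x_1\rangle\cdots\langle\hat x_k\rangle\in L(H)$ has a split derivation with frame in $\mathcal F_k$.*

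**Proof** Take any accepting flow tree for the string. Let $T_i$ be the largest subtree that contains the $i$-th $\#$ and no other. This defines a split derivation.

Call a node a *fork* if it has two children that both dominate a $\#$. There are $k-1$ forks. For a fork $\nu'$, let $\nu$ be the highest node dominating exactly the same occurrences of $\#$. Then $(\nu,\nu')$ is a link.

Consider a leaf outside the pieces, and let $\mu$ be its lowest ancestor that dominates a $\#$. Then $\mu$ dominates at least two, since otherwise it would lie in a piece. Hence some fork $\nu'$ dominates the same occurrences as $\mu$. By the choice of $\mu$, the leaf is not below $\nu'$. It therefore belongs to the text of the link associated with $\nu'$.

By Lemma 12, at most $(k-1)\ell_0$ leaves lie outside the pieces. The frame thus has at most $(k-1)\ell_0+k$ leaves. In Chomsky normal form there are finitely many such frames. ■

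## 5. Splicing Derivations

We now want to join the left part of one derivation to the right part of another. Their counter values at the cut will in general differ. We shall remove the difference by enlarging pieces away from the cut.

**Definition 15 (Order and embedding)** *Let $\rho$ and $\sigma$ be split derivations with pieces $T_1,\dots,T_k$ and $U_1,\dots,U_m$.*

1. *We write $\rho\preceq\sigma$ if they have the same frame (so $k=m$) and $T_i\preceq U_i$ for all $i$.*
2. *An* embedding *of $\rho$ in $\sigma$ is a strictly increasing map $f:\{1,\dots,k\}\to\{1,\dots,m\}$ with $T_i\preceq U_{f(i)}$ for all $i$. Nothing is required of the frames.*
3. *We put $P_i(\rho)=\{\mathrm{out}_i(\rho')-\mathrm{out}_i(\rho)\mid\rho'\succeq\rho\}\subseteq\mathbb N^d$. The subgroup of $\mathbb Z^d$ that it generates is $\Lambda_i(\rho)$.*

**Lemma 16 (Transfer)** *Let $f$ embed $\rho$ in $\sigma$, where $\rho$ has $k$ pieces. Let $1\le i<k$, let $f(i)\le j<f(i+1)$, and let $\boldsymbol\delta\in P_i(\rho)$. Then there is a split derivation $\sigma'\succeq\sigma$ such that*

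1. *$\mathrm{out}_j(\sigma')=\mathrm{out}_j(\sigma)+\boldsymbol\delta$, and*
2. *every piece whose index is outside the image of $f$ has the same yield in $\sigma'$ as in $\sigma$.*

**Proof** Choose $\rho'\succeq\rho$ with $\mathrm{out}_i(\rho')-\mathrm{out}_i(\rho)=\boldsymbol\delta$. Let $T_h$, $T'_h$ and $U_h$ denote the pieces of $\rho$, $\rho'$ and $\sigma$. Put $\boldsymbol\delta_0=\mathbf 0$ and $\boldsymbol\delta_h=\mathrm{out}(T'_h)-\mathrm{out}(T_h)\in\mathbb N^d$ for $1\le h\le k$.

The derivations $\rho$ and $\rho'$ have the same items before, between and after their pieces, and both start and end at $\mathbf 0$. Therefore
$$\mathrm{in}(T'_h)-\mathrm{in}(T_h)=\boldsymbol\delta_{h-1}\quad(1\le h\le k),\qquad\boldsymbol\delta_k=\mathbf 0 .$$
Apply amalgamation to $T_h\preceq T'_h$ and $T_h\preceq U_{f(h)}$. It gives a flow tree $U'_{f(h)}\succeq U_{f(h)}$ whose input is larger by $\boldsymbol\delta_{h-1}$ and whose output is larger by $\boldsymbol\delta_h$.

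In $\sigma$, replace each $U_{f(h)}$ by $U'_{f(h)}$. For $1\le h<k$, keep the items between the pieces $f(h)$ and $f(h+1)$, and add $\boldsymbol\delta_h$ to the counter vectors along them. These items remain applicable because $\boldsymbol\delta_h\ge\mathbf 0$. Change nothing before piece $f(1)$ or after piece $f(k)$.

The vectors match at every junction, and $\boldsymbol\delta_0=\boldsymbol\delta_k=\mathbf 0$, so we obtain an accepting flow tree. Each new piece has the same root symbol as the old one, and so contains exactly one $\#$. We thus have a split derivation $\sigma'$ with the frame of $\sigma$. The pieces outside the image of $f$ have only been shifted by nonnegative vectors. This gives (2) and, by Theorem 6(2), $\sigma'\succeq\sigma$. The output of piece $j$ has grown by $\boldsymbol\delta_i=\boldsymbol\delta$, which gives (1). ■

We record two consequences for $i<k$. First, take any $\sigma\succeq\rho$, with $f$ the identity and $j=i$. The lemma shows that $P_i(\rho)$ is closed under addition. It also contains $\mathbf 0$, so
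$$\Lambda_i(\rho)=P_i(\rho)-P_i(\rho).\tag{1}$$
Second, for any embedding $f$ of $\rho$ in $\sigma$,
$$f(i)\le j<f(i+1)\quad\Longrightarrow\quad\Lambda_i(\rho)\subseteq\Lambda_j(\sigma).\tag{2}$$

**Lemma 17 (Splicing)** *Let $f$ embed $\rho$ in $\sigma$, where $\rho$ has $k$ pieces. Let $1\le i<k$, and let $j$ satisfy $f(i)<j-1$ and $j+2<f(i+1)$. Suppose that $\sigma_1,\sigma_2\succeq\sigma$ and*
$$\mathrm{out}_j(\sigma_1)-\mathrm{out}_j(\sigma_2)\in\Lambda_i(\rho).$$
*Then $L(H)$ contains a string whose $j$-th block is the $j$-th block of the yield of $\sigma_1$, and whose $(j+1)$-th block is the $(j+1)$-th block of the yield of $\sigma_2$.*

**Proof** By (1), there are $\boldsymbol\delta,\boldsymbol\delta'\in P_i(\rho)$ with
$$\mathrm{out}_j(\sigma_1)+\boldsymbol\delta=\mathrm{out}_j(\sigma_2)+\boldsymbol\delta'.$$
Call this vector $\mathbf c$. By transitivity, $f$ embeds $\rho$ in both $\sigma_1$ and $\sigma_2$. Lemma 16 gives $\sigma'_1\succeq\sigma_1$ and $\sigma'_2\succeq\sigma_2$ with $\mathrm{out}_j(\sigma'_1)=\mathrm{out}_j(\sigma'_2)=\mathbf c$. The indices $j-1,\dots,j+2$ lie outside the image of $f$, so the yields of these four pieces are unchanged.

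Both $\sigma'_1$ and $\sigma'_2$ have the frame of $\sigma$. Complete this frame with the first $j$ pieces of $\sigma'_1$ and the remaining pieces of $\sigma'_2$. Up to the end of piece $j$, the resulting item string is that of $\sigma'_1$, and it leads from $\mathbf 0$ to $\mathbf c$. After that point it is that of $\sigma'_2$, and it leads from $\mathbf c$ to $\mathbf 0$. So the string $w$ that it spells lies in $L(H)\subseteq\mathit{Mir}^+$.

The segment of $w$ between its $(j-1)$-th and $j$-th $\#$ depends only on the frame and on the yields of pieces $j-1$ and $j$. It is therefore the same as in the yield of $\sigma_1$. In a string of $\mathit{Mir}^+$, this segment determines the $j$-th block. Likewise, the segment between the $(j+1)$-th and $(j+2)$-th $\#$ is the same as in the yield of $\sigma_2$, and it determines the $(j+1)$-th block. ■

It remains to find a cut at which the relevant counter values fall into finitely many classes modulo $\Lambda_i(\rho)$. This is where we use the unbounded number of repetitions.

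**Proof of Theorem 8** Call a subset of $R$ *small* if it is covered by finitely many rectangles contained in $R'$. A finite union of small sets is small. Suppose, for a contradiction, that $R$ is not small.

*Step 1: one derivation for each number of repetitions.* Fix $N\ge1$. For $r=(x,y)\in R$, the string $(\langle\hat x\rangle\langle\hat y\rangle)^N$ lies in $L(H)$. By Lemma 14, choose a split derivation $\rho_N(r)$ of this string with frame in $\mathcal F_{2N}$.

Since $\mathcal F_{2N}$ is finite, Theorem 6 shows that $\preceq$ is a wqo on $\{\rho_N(r)\mid r\in R\}$. This set therefore has a finite basis. As $R$ is not small, the basis has an element $\rho_N$ for which
$$E_N=\{r\in R\mid\rho_N\preceq\rho_N(r)\}$$
is not small.

*Step 2: comparing two numbers of repetitions.* Let $T_1,\dots,T_{2N}$ be the pieces of $\rho_N$. The *code* of $\rho_N$ is the sequence of the $2N$ triples
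$$\big(T_i,\ \operatorname{rank}\Lambda_i(\rho_N),\ i\bmod2\big).$$
Compare triples by $\preceq$ on the first component and by equality on the other two. Ranks lie in $\{0,\dots,d\}$, so this is a wqo.

Apply Lemma 24 (Appendix A) to the set of all codes. Let $B$ be the constant that it provides, and take $N_0>B$. The code of $\rho_{N_0}$ has more than $B$ odd positions. So for some odd $i<2N_0$, the sequence obtained by writing its $i$-th triple five times embeds in the code of some $\rho_N$.

Let $j_1<\dots<j_5$ be the images of the five copies, and put $j=j_3$. Keeping only the first copy gives an embedding $f$ of $\rho_{N_0}$ in $\rho_N$ with
$$f(i)=j_1<j-1,\qquad j+2\le j_5<f(i+1).$$
The third copy is sent to position $j$. Hence $j$ is odd, and $\Lambda_i(\rho_{N_0})$ and $\Lambda_j(\rho_N)$ have the same rank. By (2), the first group is contained in the second. Both are subgroups of $\mathbb Z^d$, so the quotient $\Lambda_j(\rho_N)/\Lambda_i(\rho_{N_0})$ is finite.

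*Step 3: the rectangles.* For $r\in E_N$, the vector $\mathrm{out}_j(\rho_N(r))-\mathrm{out}_j(\rho_N)$ lies in $\Lambda_j(\rho_N)$. Partition $E_N$ into finitely many classes according to the image of this vector in the quotient.

Let $r=(x,y)$ and $r'=(x',y')$ be in the same class. Lemma 17 applies with $\rho=\rho_{N_0}$, $\sigma=\rho_N$, $\sigma_1=\rho_N(r)$ and $\sigma_2=\rho_N(r')$. It gives a string of $L(H)\subseteq L_{R'}^+$ whose $j$-th and $(j+1)$-th blocks are $\langle\hat x\rangle$ and $\langle\widehat{y'}\rangle$. Since $j$ is odd, these two blocks form a string of $L_{R'}$. Thus $(x,y')\in R'$.

For each class, the product of its two projections is therefore a rectangle contained in $R'$. These rectangles cover $E_N$, so $E_N$ is small. This contradicts Step 1. ■

## 6. CDG and Their Extensions under Iteration

**Corollary 18** *Multimodal CDG and CDG with barriers generate strictly more languages than CDG. Moreover, $\mathcal L(CDG)$ is not closed under $\varepsilon$-free substitution, under intersection with context-free languages, or under complement in $W^+$.*

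**Proof** Both extensions include CDG and are closed under iteration (Dekhtyar et al., 2010; Béchet and Foret, 2023), so both generate $L_=^+$. The language $L_=^+$ also results from substituting $L_=$ for $a$ in $a^+$. Finally, $L_=^+=\mathit{Mir}^+\cap J^+$, where
$$J=\{u_1\#u_2\diamond u_3\#u_4\diamond\mid u_1,\dots,u_4\in\{0,1\}^*,\ |u_2|=|u_3|\}.$$
Both $\mathit{Mir}^+$ and $J^+$ are deterministic context-free languages. This settles intersection. It also shows that $W^+\setminus L_=^+$ is context-free, which settles complement. ■

Theorem 8 gives an exact criterion when the two blocks must jointly spell a string of a given language. In that case potentials add nothing to what projective grammars can iterate.

**Theorem 19** *Let $M\subseteq\Sigma^*$ be any language, and let $R(M)=\{(x,y)\mid xy\in M\}$. The following are equivalent:*

1. *$L_{R(M)}^+$ is a CDG language;*
2. *$M$ is regular;*
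3. *$L_{R(M)}$ is context-free.*

**Proof** Assume (1). By Theorem 8, $R(M)=\bigcup_{i=1}^nX_i\times Y_i$. Each left quotient $\{y\mid xy\in M\}$ is the union of those $Y_i$ for which $x\in X_i$. So $M$ has finitely many left quotients, which gives (2).

If (2) holds, then $L_{R(M)}$ is the intersection of $\mathit{Mir}\cdot\mathit{Mir}$ with a regular language, which gives (3). If (3) holds, then $L_{R(M)}^+$ is context-free, which gives (1). ■

**Corollary 20** *It is undecidable, given a CDG $G$, whether $L(G)^+$ is a CDG language.*

**Proof** Consider a Petri net whose transitions are labelled by letters of $\Sigma$, with initial marking $\mathbf m_0$ and final marking $\mathbf m_1$. Let $M$ be the set of labels of its firing sequences from $\mathbf m_0$ to $\mathbf m_1$. Regularity of $M$ is undecidable (Valk and Vidal-Naquet, 1981). By Theorem 19 and Lemma 4, it suffices to construct a counter grammar for $L_{R(M)}$.

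Start from a context-free grammar for $\mathit{Mir}\cdot\mathit{Mir}$. In the part of each block before $\#$, replace a letter $(a,b)$ by any item $(a,b)[\mathbf p,\mathbf q]$ such that some transition labelled $a$ consumes $\mathbf p$ and produces $\mathbf q$. Give all other symbols the action $(\mathbf 0,\mathbf 0)$. Then compose the action of the first item of the string with a preceding $(\mathbf 0,\mathbf m_0)$, and that of the last item with a following $(\mathbf m_1,\mathbf 0)$. These changes form a finite-state transduction, so they effectively preserve context-freeness. The balanced strings spell exactly $L_{R(M)}$. ■

**Generalizing from repetitions.** Each language $L_=\cup L_=^2\cup\dots\cup L_=^K$ is a CDG language, since each repetition can be given its own counter. However, a learner whose hypotheses are CDG cannot pass from $K$ repetitions to arbitrarily many without overgenerating. It cannot even keep the blocks well formed and their lengths loosely related.

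**Corollary 21** *Let $\varphi:\mathbb N\to\mathbb N$ be any function with $\varphi(n)\ge n$. Every CDG that generates all of $L_=^+$ also generates a string that is not a product of pairs $\langle u\rangle\langle u'\rangle$ with $|u'|\le\varphi(|u|)$.*

**Proof** Otherwise Theorem 8 applies with equality as $R$ and with $R'=\{(x,y)\mid|y|\le\varphi(|x|)\}$. One of the rectangles contains infinitely many pairs $(x,x)$. It then contains pairs $(x,y)$ with $x$ fixed and $y$ arbitrarily long, so it is not contained in $R'$. ■

**Silent words.** The failure of closure depends on every type being carried by a word of the sentence. The next construction is the budget technique of Leroux et al. (2019, Lemma 4.6), with one more counter to control the length.

**Theorem 22** *Let $L\subseteq W^+$ be a CDG language and let $e\notin W$. There is a CDG language $L'$ over $W\cup\{e\}$ such that erasing $e$ maps $L'$ onto $L^+$, and exactly two thirds of the symbols of each string of $L'$ are $e$. Consequently, $\mathcal L(CDG)$ is not closed under linear erasing.*

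**Proof** Take a counter grammar for $L$, of dimension $d$ and with start symbol $S$. Write $\|\mathbf q\|$ for the sum of the entries of $\mathbf q$, and choose $\kappa$ with $\kappa\ge\|\mathbf q\|$ for every item $a[\mathbf p,\mathbf q]$. In dimension $d+2$, replace each such item by
$$a\big[(\mathbf p,\|\mathbf q\|,1),\ (\mathbf q,\|\mathbf p\|,0)\big].$$
Add the items $e_+=e[(\mathbf 0,0,0),(\mathbf 0,\kappa,1)]$ and $e_-=e[(\mathbf 0,\kappa,0),(\mathbf 0,0,0)]$. Add a new start symbol $S''$ and the rules
$$S''\to S'S''\mid S',\qquad S'\to e_+\,S'\,e_-\mid S .$$
Let $L'$ be the language of this grammar.

Every item string derived from $S'$ preserves the sum of the first $d+1$ counters. So in a balanced string derived from $S''$, these counters are all zero before and after each maximal factor derived from $S'$. The items $e_\pm$ do not touch the first $d$ counters. Hence each such factor spells a string $e^nwe^n$ with $w\in L$. The last counter forces the total number of items $e_+$ to equal the total number of symbols from $W$, which gives the stated proportion.

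Conversely, take a balanced item string for $w\in L$, convert its items, and surround it by $e_+^{|w|}$ and $e_-^{|w|}$. Counter $d+1$ first receives $\kappa|w|$, and each of the $|w|$ middle items removes at most $\kappa$ from it. After the middle items it is back at $\kappa|w|$, and all other counters are zero. The whole string is therefore balanced. Concatenating such strings gives a preimage for every member of $L^+$.

The last assertion follows by taking $L=L_=$. ■

## 7. Conclusion

CDG languages are not closed under iteration. The obstacle is that centre-embedding occupies the context-free part of a derivation, and potentials alone cannot then confine a constraint to a single repetition. Barriers, multimodal pairing and silent words therefore add real generative power. For inference, this means that repeating non-projective constituents independently requires, in general, a larger hypothesis space than CDG.

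The criterion of Theorem 19 covers one family of constructions, and Corollary 20 rules out an effective criterion for all CDG. A natural next step is to look for a syntactic condition on types with potentials, in the manner of the simple $K$-star condition, that guarantees independent repetitions and preserves learnability.

## Appendix A. Proof Details

**Proof of Lemma 4** Let $G$ be a CDG. Rules **L**, **I** and **Ω** never inspect potentials, and they concatenate them in sentence order. All uses of **D** can therefore be postponed to the end of a proof. A potential can be erased by **D** exactly when its projection on each dual pair is a well-bracketed string.

Introduce one counter for each dual pair $(o,c)$, incremented by $o$ and decremented by $c$. Each potential then has an action $(\mathbf p,\mathbf q)$, and it can be erased exactly when it leads from $\mathbf 0$ to $\mathbf 0$.

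Only finitely many basic types arise in proofs from the lexicon. Take them as nonterminals, with start symbol $[S]$, and read **L**, **I** and **Ω** backwards as context-free rules. For each assignment $a\mapsto B^P$, add the rule $B\to a[\mathbf p,\mathbf q]$, where $(\mathbf p,\mathbf q)$ is the action of $P$. This counter grammar generates $L(G)$.

Conversely, put a counter grammar in Greibach normal form, and use its nonterminals as dependency names. For each rule $A\to a[\mathbf p,\mathbf q]\,B_1\cdots B_k$, assign
$$a\mapsto[A/B_k/\cdots/B_1]^P,\qquad P=(\searrow v_1)^{p_1}\cdots(\searrow v_d)^{p_d}(\nearrow v_1)^{q_1}\cdots(\nearrow v_d)^{q_d}.$$
Reductions of the basic types correspond to derivations of the context-free grammar. The total potential can be erased exactly when the item string is balanced. ■

The next lemma is a special case of known results on forbidden factors (see Miller, 2012). We include the standard counting proof.

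**Lemma 23** *Let $F\subseteq\{0,1\}^*$ have $f_n$ members of length $n$, where $f_n$ is bounded by a polynomial in $n$. There is an $n_0$ such that, in every length, some bit string has no factor in $F$ of length at least $n_0$.*

**Proof** Choose $n_0\ge1$ with $\sum_{j\ge n_0}f_j(2/3)^{j-1}\le1/2$. Call a string *good* if it has no factor in $F$ of length at least $n_0$. Let $a_n$ be the number of good strings of length $n$, so that $a_0=1$. We prove by induction that $a_{n+1}\ge\frac32a_n$.

Append a bit to a good string of length $n$. If the result is not good, it consists of a good string of length $n+1-j$ followed by a member of $F$ of length $j$, for some $n_0\le j\le n+1$. The induction hypothesis gives $a_{n+1-j}\le(2/3)^{j-1}a_n$. Hence
$$a_{n+1}\ \ge\ 2a_n-\sum_{j=n_0}^{n+1}f_j\,a_{n+1-j}\ \ge\ 2a_n-\tfrac12a_n .$$
In particular, $a_n>0$ for all $n$. ■

The last lemma reflects the known structure of downward-closed sets of sequences (see Finkel and Goubault-Larrecq, 2009). We derive it directly from Higman's theorem.

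**Lemma 24** *Let $\mathcal S$ be a set of finite sequences over a wqo. There is a constant $B$ such that, in each $s\in\mathcal S$, all but at most $B$ positions have the following property. For every $n\ge1$, the sequence obtained from $s$ by writing the letter at that position $n$ times embeds in a member of $\mathcal S$.*

**Proof** The sequences that embed in no member of $\mathcal S$ form an upward-closed set. By Higman's theorem it has a finite basis $u_1,\dots,u_t$. Thus a sequence embeds in a member of $\mathcal S$ exactly when no $u_h$ embeds in it. Put $B=|u_1|+\dots+|u_t|$.

Whether $u_h$ embeds in a sequence can be tested greedily. Keep a pointer to the first unmatched letter of $u_h$, read the sequence from left to right, and advance the pointer whenever the letter read is greater than or equal to the letter pointed to. Then $u_h$ embeds exactly when all its letters get matched.

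Run the $t$ tests together on $s\in\mathcal S$. None succeeds, and some pointer moves at no more than $B$ positions. At any other position, further copies of the same letter also leave all pointers in place. The tests then continue as before, and again none succeeds. ■
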